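\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\LL{\mathbb L}
\def\T{\mathcal T}
\def\PP{\mathcal P}
\def\V{\mathcal V}
\def\NN{\mathcal N}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\emp{\emptyset}
\def\dn{\downarrow}
\def\h{\hfill\square}
\def\bd{{\rm bd}}
\def\inte{{\rm int}}
\def\Unp{{\rm Unp}}
\def\res{{\rm res}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\large\bf Steiner Formulas for Minimal Time and Signed Minimal Time Functions\\ with Arbitrary Closed Targets and Strictly Convex Dynamics in $\R^n$}
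\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} In this paper we consider the minimal time function with an arbitrary closed target in $\R^n$ and a compact convex dynamics containing the origin in its interior. We prove that, on the set of outside points with a unique generalized projection, Lebesgue measure decomposes along the optimal rays with densities that are polynomials of degree at most $n-1$ with nonnegative Bernstein coefficients. For strictly convex dynamics this set has full measure outside the target, and so the Steiner formula of Hug, Last, and Weil holds without any smoothness or curvature assumption on the dynamics. In that case a single polynomial also serves on both sides of the boundary along each ray of the signed minimal time function. Since the projection may be nowhere differentiable, the proof uses lattice points and Koszul homology in place of the area formula.}

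\section{Introduction}

The minimal time function measures how long it takes to reach a target $\Omega$ with velocities from a convex set $F$. Cuong, Mordukhovich, Nam, and Wells \cite{CMNW} introduced its signed version, studied the subgradients of both functions for convex targets without assuming smoothness of $F$, and proposed nonconvex targets for further investigation. Subgradients are related to the directions of optimal trajectories. The next question is of second order: how do these trajectories spread apart or focus as they leave the target? The classical answer is the {\em Steiner formula}. It says that the volume element along an optimal ray is a polynomial in time, whose coefficients define the curvature measures of the target.

Such a formula is known when either the target or the dynamics is sufficiently regular. For convex targets it goes back to Steiner and Minkowski. Local versions with non-Euclidean dynamics were obtained for convex bodies in \cite{KW,Sch} and for locally finite unions of convex bodies in \cite{HL}. For the Euclidean ball, Federer \cite{Fed} treated sets of positive reach, and Hug, Last, and Weil \cite{HLW}, following Stach\'o \cite{St}, treated all closed sets. Crasta and Malusa \cite{CM} considered $C^2$ domains and $C^2$ dynamics of positive curvature. For arbitrary closed targets, the most general result known to us is that of Hug and Santilli \cite{HS}, where $F$ is the unit ball of a uniformly convex norm of class $C^2$. For nonsmooth strictly convex dynamics, the work of Bianchini and Gloyer \cite{BG} and Caravenna \cite{Car} provides densities along the rays together with estimates for them, but not their form.

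Here we remove the regularity assumptions on the target and on the dynamics at the same time. For every nonempty closed set $\Omega\subset\R^n$ and every compact, strictly convex set $F$ with $0\in\inte(F)$, we show that
\begin{equation*}
\int_{\R^n\setminus\Omega}\psi(x)\,dx=\int\int_0^{r(w,f)}\psi(w-tf)\,P_{w,f}(t)\,dt\,d\nu(w,f)
\end{equation*}
for all Borel functions $\psi\ge0$. The outer integral is taken over the optimal rays, $r(w,f)$ is the duration of a ray, and $P_{w,f}$ is a {\em polynomial of degree at most $n-1$}. If $F$ is merely convex, the same holds on the set of points with a unique generalized projection. We also obtain polynomiality of the volumes of displacement interpolations for all finite strictly convex costs in optimal transport with compact supports.

The known proofs for closed sets apply the area formula to the projection, and the polynomial appears as a Jacobian determinant. In our setting there is no Jacobian; see Example~\ref{exa}. Disjointness of the rays is not enough either, since there are families of disjoint segments in $\R^3$ along which Lebesgue measure decomposes into point masses \cite{AKP}. We proceed as follows. The lattice points on nearly optimal trajectories span a graded module, and a finite difference of the volume is, in the limit, the Euler characteristic of a Koszul complex of this module. We then show by induction on the homological degree that the homology of this complex is negligible. The use of Hilbert functions to count sums of sets is due to Khovanskii \cite{Kh}, and the visibility argument in Lemma~\ref{acyclic} is the standard one for semigroup rings \cite[Chapter~6]{BH}. Describing optimal trajectories by a forward and a backward value function is customary in optimal transport \cite[Chapter~7]{Vil}. The signs of the coefficients come from a theorem of Eisenbud and Schreyer \cite{ES}.

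The paper has the following structure. Section~\ref{sec:cal} introduces {\em calibrated families of segments}. Section~\ref{sec:kos} associates Koszul complexes with them, and Section~\ref{sec:vol} proves that their cross-sections have polynomial volume. In Sections~\ref{sec:st} and \ref{sec:signed} we derive the Steiner formulas for {\em minimal time} and {\em signed minimal time functions}. Section~\ref{sec:concl} states a remaining question.

We write $|E|$ for the Lebesgue measure of a set $E$ and $\|\cdot\|$ for the Euclidean norm. Homology is taken with complex coefficients, and the standard facts on Koszul and \v Cech complexes that we use can be found in \cite{BH}. For $T\in(0,\infty]$, consider the cone of polynomials
\begin{equation*}
\PP_d(T):=\Big\{\sum_{l=0}^d c_l\,t^l(1-t/T)^{d-l}\;\Big|\;c_0,\ldots,c_d\ge0\Big\}.
\end{equation*}
The coefficients $c_l$ of a fixed polynomial depend continuously on $T$.

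\section{Calibrated Families of Segments}\label{sec:cal}

This section isolates the property of optimal rays on which the proof rests. We regard a pair $(y,v)\in\R^d\times\R^d$ as the trajectory $t\mapsto y+tv$. The {\em cross-sections} of a set $\Gamma$ of such pairs are
\begin{equation*}
\Gamma_t:=\big\{y+tv\;\big|\;(y,v)\in\Gamma\big\},\quad t\ge0.
\end{equation*}

\begin{Definition}\label{cal} Let $L\colon\R^d\to\R$ be convex, and let $T>0$. The set $\Gamma$ is {\sc calibrated} by $L$ up to time $T$ if there is a function $\ph\colon\Gamma_0\to\R$ such that
\begin{equation}\label{calib}
\ph(y)+TL(v)<\ph(y')+TL\Big(v+\frac{y-y'}{T}\Big)\;\mbox{ for all }\;(y,v)\in\Gamma,\;y'\in\Gamma_0\setminus\{y\}.
\end{equation}
It is {\sc saturated} if $\{y\}\times[w,w']\subset\Gamma$ whenever $(y,v)\in\Gamma$, the point $v$ is in the relative interior of $[w,w']$, and $L$ is affine on $[w,w']$.
\end{Definition}

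The function $t\mapsto t\big(L(v+z/t)-L(v)\big)$ is nonincreasing for every $z$. Thus the inequality in \eqref{calib}, as well as its nonstrict version, persists when $T$ is replaced by $t\in(0,T]$. For such $t$ and $x=y+tv$, the point $y$ is the only minimizer of $\ph+tL((x-\cdot)/t)$ on $\Gamma_0$, and so the mapping $(y,v)\mapsto y+tv$ is injective on $\Gamma$. If $\Gamma$ is compact, then \eqref{calib} implies that $\ph$ is Lipschitz continuous. By rescaling time we can always arrange that $T=1$.

The first lemma is proved by a known approximation argument; cf.\ \cite{BG,Car}.

\begin{Lemma}\label{kneser} Let $\Gamma$ be compact and calibrated up to time $T$. Then $t^{-d}|\Gamma_t|$ is nonincreasing and left continuous on $(0,T]$.
\end{Lemma}
{\bf Proof.} For monotonicity it suffices to compare $t<T$ with $T$. Take a dense sequence $\{y_i\}$ in $\Gamma_0$. For $x\in\Gamma_T$, let $y^l(x)$ be the first minimizer of $\ph+TL((x-\cdot)/T)$ among $y_1,\ldots,y_l$, and put $x':=y^l(x)+(t/T)(x-y^l(x))$. By the above observation, $y^l(x)$ is also the first minimizer of $\ph+tL((x'-\cdot)/t)$ among these points. Hence $x\mapsto x'$ is an injective piecewise homothety, and its image has measure $(t/T)^d|\Gamma_T|$. Compactness and the uniqueness of minimizers on $\Gamma_0$ show that this image lies in any given neighborhood of $\Gamma_t$ when $l$ is large. Thus $|\Gamma_t|\ge(t/T)^d|\Gamma_T|$. Left continuity follows because $t\mapsto|\Gamma_t|$ is upper semicontinuous. $\h$\medskip

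From here through Proposition~\ref{satur} we impose the following {\em standing assumptions}: the set $\Gamma$ is nonempty, compact, saturated, and calibrated by $L$ up to time $1$, and $L(v)/\|v\|\to\infty$ as $\|v\|\to\infty$.

We work with points $X=(t,x,a)\in\R\times\R^d\times\R$, write $t(X):=t$, and put $e:=(0,0,1)$. The closed convex cone
\begin{equation*}
C:=\big\{(t,x,a)\;\big|\;t>0,\;a\ge tL(x/t)\big\}\cup\R_+e
\end{equation*}
defines an order: $X\preceq X'$ if $X'-X\in C$. Each $(y,v)\in\Gamma$ has the lift $\gamma_{y,v}(t):=(t,y+tv,\ph(y)+tL(v))$. For $0<t<1$ define
\begin{align*}
u^+(t,x)&:=\min_{y\in\Gamma_0}\Big\{\ph(y)+tL\Big(\frac{x-y}{t}\Big)\Big\},\\
u^-(t,x)&:=\max_{(y,v)\in\Gamma}\Big\{\ph(y)+L(v)-(1-t)L\Big(\frac{y+v-x}{1-t}\Big)\Big\},
\end{align*}
and let $g:=u^+-u^-$ and $\ell^\pm(X):=a-u^\pm(t,x)$. For $\eta\ge0$, consider the following subsets of the slab $\{0<t<1\}$:
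\begin{equation*}
U:=\{\ell^+>0\},\quad U_\eta:=U\cap\{\ell^->\eta\},\quad I_\eta:=U\setminus U_\eta,\quad J_\eta:=\{\ell^+\ge0,\;\ell^-\le\eta\}.
\end{equation*}

\begin{Lemma}\label{geom} The standing assumptions yield the following properties.
\begin{enumerate}
\item[\bf(i)] The functions $\ell^\pm$ are continuous and nondecreasing with respect to $\preceq$, and $g\ge0$. The sets $J_\eta\cap\{t_1\le t\le t_2\}$ are compact for $0<t_1\le t_2<1$.
\item[\bf(ii)] $J_0=\{\gamma_{y,v}(t)\;|\;(y,v)\in\Gamma,\;0<t<1\}$. In particular, $\{x\;|\;g(t,x)=0\}=\Gamma_t$.
\item[\bf(iii)] Let $\gamma_{y',w}(s)\preceq\gamma_{y,v}(t)$ with $(y',w),(y,v)\in\Gamma$ and $0<s<t<1$. Then $y'=y$, and the line through these two points stays in $J_0$ at all times in $[s,1)$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} {\bf(i)} Continuity is clear. Monotonicity follows from the subadditivity of $(t,x)\mapsto tL(x/t)$, and compactness from the growth of $L$. Given $y'\in\Gamma_0$ and $(y,v)\in\Gamma$, put $w:=(x-y')/t$ and $w':=(y+v-x)/(1-t)$. Then
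\begin{equation}\label{chain}
\ph(y)+L(v)\le\ph(y')+L(v+y-y')\le\ph(y')+tL(w)+(1-t)L(w'),
\end{equation}
which shows that $g\ge0$.

{\bf(ii)} On a lift we have $u^+\le a\le u^-$, so the lifts lie in $J_0$. Conversely, if $(t,x,a)\in J_0$, then $u^+(t,x)=a=u^-(t,x)$, and \eqref{chain} holds with equalities for a minimizer $y'$ and a maximizer $(y,v)$. Thus $y'=y$, and $L$ is affine on $[w,w']$. Saturation gives $(y,w)\in\Gamma$, and $(t,x,a)=\gamma_{y,w}(t)$.

{\bf(iii)} Write the difference of the two points as $(t-s)(1,w',b)$ with $b\ge L(w')$. Then
\begin{equation*}
\ph(y)+tL(v)=\ph(y')+sL(w)+(t-s)b\ge\ph(y')+tL\Big(v+\frac{y-y'}{t}\Big).
\end{equation*}
Therefore $y'=y$, $b=L(w')$, $tv=sw+(t-s)w'$, and $L$ is affine on $[w,w']$. Saturation gives $\{y\}\times[w,w']\subset\Gamma$. The point of the line at time $t'\in[s,1)$ is $\gamma_{y,\bar w}(t')$ with $\bar w:=(sw+(t'-s)w')/t'\in[w,w']$. $\h$

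\section{Koszul Complexes of Calibrated Families}\label{sec:kos}

In this section we pass to lattice points and relate the Koszul homology of the resulting modules to the topology of the sets $U$ and $U_\eta$.

Fix an integer $q>1$ and put $\tau:=1/q$. The letters $\eta,\delta,\lambda$ denote rational numbers in $(0,1]$. The integer $m$ runs through the factorials and is taken so large that $m\eta,m\delta,m\lambda$ are integers. The letter $c$ stands for constants depending only on $d$. Define
\begin{equation*}
\LL:=\tau\Z\times m^{-1}\Z^{d+1},\qquad\V:=\big\{(\tau,x,a)\in\LL\cap C\;\big|\;\|x\|\le m,\;-m\le a\le m\big\},
\end{equation*}
and let $C_m\subset C$ be the polyhedral cone generated by $\V$ and $e$. Any given compact subset of $\inte(C)$ lies in $C_m$ for large $m$. In particular, we may assume that $\inte(C_m)\ne\emp$.

Let $R$ be the subalgebra of the group algebra $\C[\LL]$ generated by the monomials $z^V$, $V\in\V$, and $\zeta:=z^{e/m}$. We write $\pi^\lambda:=z^{\lambda e}=\zeta^{m\lambda}$. The {\em degree} of $X\in\LL$ is $t(X)/\tau$. For an $\LL$-graded module $A$, we denote by $A_X$ its component at $X$ and by $A_k$ the sum of its components of degree $k$.

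Since $R$ is a domain of dimension at most $d+2$, the algebra $R/\zeta R$ has dimension at most $d+1$. It is generated in degree one. Noether normalization therefore provides linear combinations $\theta_0,\ldots,\theta_d$ of the monomials $z^V$, $V\in\V$, such that
\begin{equation}\label{noether}
\mbox{the ideal }(\zeta,\theta_0,\ldots,\theta_d)\mbox{ contains a power of }z^V\mbox{ for every }V\in\V.
\end{equation}
For a graded $R$-module $A$, or a complex of such modules, let $K(A)$ be its (total) Koszul complex with respect to $\theta_0,\ldots,\theta_d$. We write
\begin{equation*}
K(A)_k=\bigoplus_{i=0}^{d+1}\textstyle\bigwedge^i\C^{d+1}\otimes A_{k-i},\qquad H_{j,k}(A):=H_j\big(K(A)_k\big).
\end{equation*}
The forms $\theta_i$ are not monomials, so $K(A)$ retains the degree but not the $\LL$-grading.

Let $M_\eta$ be the vector space with the basis $z^X$, $X\in I_\eta\cap\LL$. By Lemma~\ref{geom}(i), it becomes an $R$-module if products with exponents outside $I_\eta$ are set equal to zero, and it is finite-dimensional. For $\delta\le\eta$ there is a quotient map $M_\eta\to M_\delta$. We denote the induced map of Koszul homology by $\res$. Note that
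\begin{equation}\label{shift}
\pi^{\eta-\delta}M_\eta\cong M_\delta\quad\mbox{and}\quad\pi^\delta M_\delta=0.
\end{equation}

For $0<s<1$ and $X\in\LL$, consider the spaces
\begin{equation*}
Z^s(X):=U\cap(X-C_m)\cap\{t<s\},\qquad Z^s_\eta(X):=U_\eta\cap Z^s(X).
\end{equation*}
They increase when an element of $C_m$ is added to $X$. Hence the singular chain complexes of the pairs $(Z^s(X),Z^s_\eta(X))$ are the components of a complex $A^s_\eta$ of $\LL$-graded $R$-modules. Sending each point of $Z^s(X)$ to $z^X\in M_\eta$, read as zero if $X\notin I_\eta$, defines an $R$-linear augmentation. Let $D^s_\eta$ be the augmented complex, with $M_\eta$ in homological degree $0$ and the $i$-chains in homological degree $i+1$.

If $t(X)<s$, then $Z^s(X)$ is star-shaped about $X$ for $X\in U$ and empty otherwise. The same is true of $Z^s_\eta(X)$ and $U_\eta$. Consequently,
\begin{equation}\label{early}
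(D^s_\eta)_X\;\mbox{ is acyclic whenever }\;t(X)<s.
\end{equation}
At later times, adding the chains does not change the Koszul homology.

\begin{Lemma}\label{acyclic} If $(k-d-1)\tau\ge s$, then the inclusion $M_\eta\subset D^s_\eta$ induces isomorphisms $H_{j,k}(M_\eta)\cong H_{j,k}(D^s_\eta)$ for all $j$.
\end{Lemma}
{\bf Proof.} We have to show that $K(A)_k$ is acyclic for $A:=A^s_\eta$. For $\sigma\subset\V$, let $A[\sigma]$ be the localization of $A$ at the product of the $z^V$, $V\in\sigma$. Let $\check A$ be the total complex of the \v Cech complex $\bigoplus_\sigma A[\sigma]$, including the term $A[\emp]=A$.

{\bf Step~1:} {\em The projection $K(\check A)\to K(A)$ is a quasi-isomorphism.} Translation by $\eta e$ carries $U$ into $U_\eta$. The corresponding vertical homotopy shows that $\pi^\eta$ annihilates the homology of $A$, and hence that of $A[\sigma]$. Thus a power of $\zeta$ annihilates the homology of $K(A[\sigma])$, as do the $\theta_i$. If $\sigma\ne\emp$, then these elements generate the unit ideal of the localized ring by \eqref{noether}. So $K(A[\sigma])$ is acyclic for $\sigma\ne\emp$, which proves the claim.

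{\bf Step~2:} {\em $\check A_X$ is acyclic if $t(X)\ge s$.} Together with Step~1, this proves the lemma. Let $C_\sigma$ be the cone defined by those facet inequalities of $C_m$ that are active at all points of $\sigma$. The remaining inequalities are strict at $\sum_{V\in\sigma}V$. Therefore $A[\sigma]_X$ is the chain complex of the pair obtained by intersecting $U$ and $U_\eta$ with $(X-C_\sigma)\cap\{t<s\}$.

It thus suffices to prove that, for any open set $Z\subset\{t<s\}$, the \v Cech complex formed from the chains of the sets $Z\cap(X-C_\sigma)$ is acyclic. Passing to a direct limit, we may replace $Z$ by a compact polyhedron in $\{t<s\}$. Triangulate it so that all the sets $Z\cap(X-C_\sigma)$ are subcomplexes, use simplicial chains, and filter by skeleta. A simplex with barycenter $Y$ contributes the cochain complex spanned by those $\sigma$ for which $W:=X-Y\in C_\sigma$. Since $t(W)>0$, we may rescale so that $t(W)=\tau$.

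If $W\in C_m$, this is the augmented cochain complex of the full simplex on $\V$, which is acyclic. Otherwise it is the relative cochain complex of this simplex modulo $\mathcal S:=\{\sigma\;|\;W\notin C_\sigma\}$, and it is enough to show that $\mathcal S$ is contractible. Let $x_i^*\ge0$ be the facet inequalities of $C_m$ violated by $W$, and put
\begin{equation*}
\Sigma:=C_m\cap\{t=\tau\},\qquad\Sigma_i:=\Sigma\cap\{x_i^*=0\}.
\end{equation*}
Then $\mathcal S$ is the union of the full simplices on the sets $\V\cap\Sigma_i$. Every nonempty face of $\Sigma$ meets $\V$, so this cover of $\mathcal S$ has the same nerve as the family $\{\Sigma_i\}$. By the nerve theorem, $\mathcal S$ is homotopy equivalent to $\bigcup_i\Sigma_i$. The latter set is contractible, since
\begin{equation*}
Y\mapsto Y+\min_i\frac{x_i^*(Y)}{x_i^*(Y)-x_i^*(W)}\,(W-Y)
\end{equation*}
retracts the convex set $\Sigma$ onto it. $\h$\medskip

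In the rest of this section, let $d+3\le k<q$ and $s:=(k-d-2)\tau$. The inclusion $(D^s_\eta)_k\subset K(D^s_\eta)_k$ and Lemma~\ref{acyclic} define a $\C[\zeta]$-linear map
\begin{equation*}
\kappa\colon\bigoplus_{t(X)=k\tau}H_j\big((D^s_\eta)_X\big)\longrightarrow H_{j,k}(M_\eta).
\end{equation*}
The classes in its image can thus be split into classes located at individual points $X$. We next estimate the part of the homology that is not of this form.

For a finite-dimensional $\C[\zeta]$-module $W$, put $\dim_\delta W:=\dim(W/\pi^\delta W)$. This is also the dimension of the kernel of $\pi^\delta$ on $W$. Hence $\dim_\delta$ does not increase on passing to submodules or quotients, and it is subadditive in extensions.

\begin{Lemma}\label{coker} We have $\displaystyle\dim_\delta({\rm coker}\,\kappa)\le c\sum_{i=1}^{d+2}\dim_\delta H_{j-1,k-i}(M_\eta)$.
\end{Lemma}
{\bf Proof.} Let $S:=\C[\xi_0,\ldots,\xi_d]$ with $\deg\xi_i=1$. For $A=M_\eta$ or $A=D^s_\eta$, let $G(A)$ be the degree $k$ part of the Koszul complex of $S\otimes_\C A$ with respect to $\theta_0-\xi_0,\ldots,\theta_d-\xi_d$. These elements form a regular sequence on each term of $S\otimes_\C A$, with quotient the corresponding term of $A$. Thus the inclusion $A_k\subset G(A)$ is a quasi-isomorphism.

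Let $G^i(A)$ be the subcomplex of terms of degree at least $i$ in the variables $\xi$. This is a finite filtration with
\begin{equation*}
G^i(A)/G^{i+1}(A)=S_i\otimes K(A)_{k-i}.
\end{equation*}
By \eqref{early}, $G^{d+3}(D^s_\eta)$ is acyclic. So for $A=D^s_\eta$ the image of
\begin{equation}\label{top}
H_j\big(G(A)/G^{d+3}(A)\big)\longrightarrow H_j\big(G(A)/G^1(A)\big)=H_{j,k}(A)
\end{equation}
is identified by Lemma~\ref{acyclic} with the image of $\kappa$. By naturality, it contains the image of \eqref{top} for $A=M_\eta$. The long exact sequence now shows that ${\rm coker}\,\kappa$ is a subquotient of $H_{j-1}\big(G^1(M_\eta)/G^{d+3}(M_\eta)\big)$. The estimate follows from the filtration. $\h$\medskip

The following alternative is the place where Lemma~\ref{geom}(iii) enters.

\begin{Lemma}\label{alter} Let $\lambda<\eta$. There is $\delta_0\in(0,\eta)$ such that, for $\delta\le\delta_0$, all large $m$, every $X\in\LL$ of degree $k$, and every $\chi\in H_j((D^s_\eta)_X)$, we have
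\begin{equation*}
\pi^\lambda\kappa(\chi)=0\;\mbox{ in }\;H_{j,k}(M_\eta)\qquad\mbox{or}\qquad\res\,\kappa(\chi)=0\;\mbox{ in }\;H_{j,k}(M_\delta).
\end{equation*}
\end{Lemma}
{\bf Proof.} {\bf Step~1:} {\em $X$ is close to $J_0$.} Fix $X_0=\gamma_{y,v}(k\tau)\in J_0$, and put $O:=(0,y,\ph(y))+\inte(C)$ and $X':=X+\lambda e$. We claim that the following hold for all $X$ near $X_0$ with $t(X)=k\tau$ and all large $m$:
\begin{enumerate}
\item[(a)] $X'\in I_\eta$;
\item[(b)] $Y+\lambda e\in O$ whenever $Y\in U$, $Y\preceq X$, and $s/2\le t(Y)\le s$;
\item[(c)] the convex subset $B:=O\cap(X'-C_m)\cap\{t<s\}$ of $Z^s(X')$ is nonempty.
\end{enumerate}
Property (a) holds since $\ell^\pm(X_0+\lambda e)=\lambda$. The points $Y$ in (b) stay in a compact set by Lemma~\ref{geom}(i). As $X\to X_0$, each of their cluster points belongs to $J_0$ and precedes $X_0$. By Lemma~\ref{geom}(iii) it lies on a lift starting at $y$, so its translate by $\lambda e$ belongs to the open set $O$. This proves (b). For (c), take the point $\gamma_{y,v}(s/2)+\lambda e/2\in O$. Subtracting it from $X'$ gives a vector in a fixed compact subset of $\inte(C)$.

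Let such an $X$ belong to $\LL$. By (a), the complex $(D^s_\eta)_{X'}$ is the augmented chain complex of $Z^s(X')$, while $(D^s_\eta)_X$ is either zero or the augmented chain complex of $Z^s(X)$. Move every point of $Z^s(X)$ with $t<s/2$ straight toward $X$ until $t=s/2$, and then translate all points by $\lambda e$. This homotopy takes place in $Z^s(X')$, and by (b) it ends in $B$. Thus the inclusion $Z^s(X)\subset Z^s(X')$ is zero on reduced homology, which means that $\pi^\lambda\chi=0$.

By compactness, the first alternative holds for all large $m$ throughout a fixed neighborhood $\mathcal O$ of $J_0\cap\{t=k\tau\}$ in the hyperplane $\{t=k\tau\}$.

{\bf Step~2:} {\em $X\notin\mathcal O$.} By parts (i) and (iii) of Lemma~\ref{geom}, we can choose $\delta_0$ so that $\mathcal O$ contains $J_{\delta_0}\cap\{t=k\tau\}$, as well as every point of the hyperplane that is collinear with two points $Y_1\preceq Y_2$ of $J_{\delta_0}$ having the times $s$ and $s+\tau/2$. In particular, $(M_\delta)_X=0$ for $\delta\le\delta_0$.

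Put $s':=s+\tau$. Move every point of $Z^s(X)$ straight toward $X$ until the time $s+\tau/2$, and let $Y_1$ and $Y_2$ be its positions at the times $s$ and $s+\tau/2$. If $Y_2\notin U_\delta$, then both $Y_1$ and $Y_2$ lie in $J_\delta$, contradicting $X\notin\mathcal O$. Hence the inclusion
\begin{equation*}
\big(Z^s(X),Z^s_\eta(X)\big)\subset\big(Z^{s'}(X),Z^{s'}_\delta(X)\big)
\end{equation*}
is homotopic, as a map of pairs, to a map into $Z^{s'}_\delta(X)$. Since $(M_\delta)_X=0$, it follows that $\chi$ maps to zero in $H_j((D^{s'}_\delta)_X)$. Lemma~\ref{acyclic} applies to $s'=(k-d-1)\tau$, and by naturality $\res\,\kappa(\chi)=0$. $\h$

\section{Volumes of Cross-Sections}\label{sec:vol}

We now let $m\to\infty$. Fix a free ultrafilter on the set of admissible $m$. For a vector space $W$ depending on $m$, write $\la W\ra$ for the limit of $m^{-d-1}\dim W$ along this ultrafilter. Counting lattice points gives
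\begin{equation}\label{count}
\big\la(M_\eta)_k\big\ra=\int_{\R^d}\big(\eta-g(k\tau,x)\big)_+\,dx=\eta\big(|\Gamma_{k\tau}|+o(1)\big)\;\mbox{ as }\;\eta\dn0
\end{equation}
for $0<k<q$, where we used Lemma~\ref{geom}(ii). Put
\begin{equation*}
h_{j,k}(\eta):=\big\la H_{j,k}(M_\eta)\big\ra\quad\mbox{and}\quad k_0:=(d+2)^2.
\end{equation*}

\begin{Proposition}\label{vanish} Under the standing assumptions, $h_{j,k}(\eta)=o(\eta)$ as $\eta\dn0$ for all $j$ and all $k$ with $k_0<k<q$.
\end{Proposition}
{\bf Proof.} {\bf Step~1:} {\em Convexity.} Let $W$ be a $\C[\zeta]$-subquotient of $K(M_1)_k$ for each $m$. The sequence $i\mapsto\dim\zeta^iW$ is convex and nonincreasing, and its differences are bounded by $\dim K(M_1)_k/\zeta K(M_1)_k=O(m^d)$. Hence $f_W(\lambda):=\la\pi^\lambda W\ra$ extends to a convex Lipschitz function on $[0,1]$.

By \eqref{shift}, the chains and the boundaries of $K(M_\eta)$ are obtained from those of $K(M_1)$ by multiplication by $\pi^{1-\eta}$. So $h_{j,k}$ is a linear combination of three convex Lipschitz functions, and $h_{j,k}(0+)=0$. Therefore the limits
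\begin{equation}\label{bjk}
b_{j,k}:=\lim_{\eta\dn0}\frac{h_{j,k}(\eta)}{\eta}=\lim_{\eta\dn0}h_{j,k}'(\eta-)
\end{equation}
exist and agree.

{\bf Step~2:} {\em Comparison of two levels.} Let $\omega(\eta):=\max_{0<k<q}|\{x\;|\;0<g(k\tau,x)<\eta\}|$, so that $\omega(\eta)\to0$ as $\eta\dn0$. For $\delta<\eta$, formula \eqref{count} shows that the kernel of the surjection $M_\eta/\pi^\delta M_\eta\to M_\delta$ has normalized dimension at most $\delta\omega(\eta)$ in each degree. By equality of dimensions, the same bound holds for the quotient of $\ker(\pi^\delta|M_\eta)$ by its submodule $\pi^{\eta-\delta}M_\eta\cong M_\delta$. We claim that, with $W:=H_{j,k}(M_\eta)$,
\begin{align}
h_{j,k}(\eta)-h_{j,k}(\eta-\delta)&\le\la\res\,W\ra+c\,\delta\omega(\eta),\label{est1}\\
\la W/\pi^\delta W\ra&\le h_{j,k}(\delta)+c\,\delta\omega(\eta).\label{est2}
\end{align}
Indeed, the kernel of $W\to H_{j,k}(M_\eta/\pi^\delta M_\eta)$ is a quotient of $H_{j,k}(\pi^\delta M_\eta)\cong H_{j,k}(M_{\eta-\delta})$. The kernel of $H_{j,k}(M_\eta/\pi^\delta M_\eta)\to H_{j,k}(M_\delta)$ has normalized dimension at most $c\,\delta\omega(\eta)$. This gives \eqref{est1}.

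To verify \eqref{est2}, let $\mathcal Z_\eta$ and $\mathcal B_\eta$ be the $j$-cycles and the $j$-boundaries of $K(M_\eta)_k$. The quotient map annihilates $\pi^\delta\mathcal Z_\eta$ and sends $\mathcal B_\eta$ onto $\mathcal B_\delta$. Hence
\begin{equation*}
\dim_\delta W\le\dim_\delta\mathcal Z_\eta-\dim\mathcal B_\delta=\dim\ker(\pi^\delta|\mathcal Z_\eta)-\dim\mathcal B_\delta,
\end{equation*}
and it remains to note that $\la\ker(\pi^\delta|\mathcal Z_\eta)\ra\le\la\mathcal Z_\delta\ra+c\,\delta\omega(\eta)$.

{\bf Step~3:} {\em Induction on $j$.} Let $d+3\le k<q$ and $\lambda<\eta<1$, and let $\delta$ be small. By Lemma~\ref{alter}, the image of $\kappa$ is contained in $W_\lambda+\ker(\res)$, where $W_\lambda:=\ker(\pi^\lambda|W)$. The map $\res$ factors through $W/\pi^\delta W$. Since $W/W_\lambda\cong\pi^\lambda W$, the image of $W_\lambda$ in $W/\pi^\delta W$ has dimension $\dim_\delta W-\dim_\delta(\pi^\lambda W)$. Thus
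\begin{equation*}
\dim(\res\,W)\le\dim_\delta W-\dim_\delta(\pi^\lambda W)+\dim_\delta({\rm coker}\,\kappa).
\end{equation*}
Combining this with Lemma~\ref{coker}, \eqref{est1}, and \eqref{est2}, we get
\begin{align*}
h_{j,k}(\eta)-h_{j,k}(\eta-\delta)\le{}&\big(f_W(0)-f_W(\delta)\big)-\big(f_W(\lambda)-f_W(\lambda+\delta)\big)\\
&+c\sum_{i=1}^{d+2}h_{j-1,k-i}(\delta)+c\,\delta\omega(\eta).
\end{align*}
Dividing by $\delta$ and letting $\delta\dn0$ gives
\begin{equation*}
h'_{j,k}(\eta-)\le f_W'(\lambda+)-f_W'(0+)+c\sum_{i=1}^{d+2}b_{j-1,k-i}+c\,\omega(\eta).
\end{equation*}
Now let $\lambda\dn0$, using the right continuity of the right derivative of $f_W$, and then let $\eta\dn0$. By \eqref{bjk} we arrive at
\begin{equation*}
b_{j,k}\le c\sum_{i=1}^{d+2}b_{j-1,k-i}.
\end{equation*}
Since $b_{-1,k}=0$, induction yields $b_{j,k}=0$ for $(j+1)(d+2)<k<q$. There is no homology for $j>d+1$, and so the proof is complete. $\h$\medskip

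To determine the signs of the coefficients we use the following result \cite[Theorem~0.2]{ES}. {\em The table of graded Betti numbers of a graded module of finite length over a standard graded polynomial ring is a nonnegative linear combination of the tables of modules of finite length with pure resolutions.} A resolution is {\em pure} if its $j$-th term is generated in a single degree $n_j$. In this case the degrees $n_0<n_1<\cdots$ determine the table up to a scalar factor.

\begin{Proposition}\label{satur} Under the standing assumptions, $t\mapsto|\Gamma_t|$ agrees on $(0,1]$ with a polynomial from $\PP_d(1)$.
\end{Proposition}
{\bf Proof.} Take the Euler characteristic of $K(M_\eta)_k$, divide by $\eta$, and let $\eta\dn0$. It follows from \eqref{count} and Proposition~\ref{vanish} that
\begin{equation*}
\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}\big|\Gamma_{(k-j)/q}\big|=0\;\mbox{ for }\;k_0<k<q.
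\end{equation*}
Thus $|\Gamma_t|$ agrees with a polynomial $P$ of degree at most $d$ at the points $k/q$ with $k_0\le k<q$. Comparing a large $q$ with its multiples shows that $P$ does not depend on $q$. Hence $|\Gamma_t|=P(t)$ for all rational $t\in(0,1)$, and by Lemma~\ref{kneser} for all $t\in(0,1]$.

It remains to show that $P\in\PP_d(1)$. Put $k_1:=q-d-2$, and regard $M':=\bigoplus_{k_0\le k\le k_1}(M_\eta)_k$ as a module over $S=\C[\xi_0,\ldots,\xi_d]$ with $\xi_i$ acting as $\theta_i$. Its Betti numbers are $\dim H_{j,k}(M')$. They vanish unless $k_0\le k-j\le k_1$, and they agree with those of $M_\eta$ when $k_0<k-j<k_1$. Decompose the table of $M'$ into pure tables, of which only finitely many types can occur. Divide by $\eta m^{d+1}$, pass to the limit in $m$, and let $\eta\dn0$ along a suitable sequence. By Proposition~\ref{vanish}, the only remaining types are those with
\begin{equation*}
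n_j=k_0+j\;\mbox{ for }\;j\le l,\qquad n_j=k_1+j\;\mbox{ for }\;j>l,
\end{equation*}
where $-1\le l\le d+1$. For $l=-1$ and $l=d+1$ the module is concentrated in degree $k_1$ or $k_0$. For the other values of $l$, the resolution shows that the Hilbert function agrees for $k_0-d+l\le k\le k_1+l$ with a polynomial of degree at most $d$. This polynomial vanishes at the $d$ integers of this range that lie outside $[k_0,k_1]$. Therefore
\begin{equation*}
P(k/q)=\sum_{l=0}^d\alpha_l\prod_{i=1}^{d-l}\frac{k-k_0+i}{q}\prod_{i=1}^{l}\frac{k_1+i-k}{q}\;\mbox{ for }\;k_0<k<k_1
\end{equation*}
with some $\alpha_l\ge0$. As $q\to\infty$, these products, viewed as polynomials in $t=k/q$, converge to the basis $t^{d-l}(1-t)^l$. Hence $P\in\PP_d(1)$. $\h$\medskip

Now we drop the standing assumptions and obtain the main result of this section.

\begin{Theorem}\label{poly} Let $L\colon\R^d\to\R$ be any convex function, and let $\Gamma$ be a compact set calibrated by $L$ up to time $1$. Then $t\mapsto|\Gamma_t|$ agrees on $(0,1]$ with a polynomial from $\PP_d(1)$.
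\end{Theorem}
{\bf Proof.} Fix $T\in(0,1)$. Let $\widehat\Gamma$ consist of all pairs $(y,w)$ for which there are $(y,v)\in\Gamma$ and $w'\in\R^d$ with
\begin{equation*}
v=Tw+(1-T)w'\quad\mbox{and}\quad L(v)=TL(w)+(1-T)L(w').
\end{equation*}
This is a closed set containing $\Gamma$. For such a pair and $y'\in\Gamma_0\setminus\{y\}$ we have
\begin{equation*}
\ph(y')+TL\Big(w+\frac{y-y'}{T}\Big)+(1-T)L(w')\ge\ph(y')+L(v+y-y')>\ph(y)+L(v),
\end{equation*}
so $\widehat\Gamma$ is calibrated up to time $T$. By injectivity, $\mu_t(E):=|E_t|$ is a locally finite Borel measure on $\widehat\Gamma$ for each $t\in(0,T)$.

Take finitely many $t_i\in(0,T)$ and $\alpha_i\in\R$ such that $\sum\alpha_iP(t_i)\ge0$ for all $P\in\PP_d(T)$, and put $\mu:=\sum\alpha_i\mu_{t_i}$. It suffices to show that $\mu(\Gamma)\ge0$. Indeed, by separation, $|\Gamma_t|$ then agrees on $(0,T)$ with an element of $\PP_d(T)$, and we can let $T\uparrow1$ and use Lemma~\ref{kneser} at $t=1$.

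Let $\Phi(v)\subset\R^d$ be the projection of the smallest face of the epigraph of $L$ containing $(v,L(v))$. This set is closed and convex, $v$ lies in its relative interior, $L$ is affine on it, and $\Phi(w)\subset\Phi(v)$ for $w\in\Phi(v)$. Moreover, $w\in\Phi(v)$ if and only if $L$ is affine on $[w,v+(v-w)/l]$ for some integer $l\ge1$. Hence $\Phi$ has a $\sigma$-compact graph. For a compact box $Q$, the mapping $v\mapsto\Phi(v)\cap Q$ is therefore Borel on $Q$ with respect to the Hausdorff metric. The Borel sets
\begin{equation*}
\Gamma^Q:=\big\{(y,v)\in\Gamma\;\big|\;v\in Q,\;\{y\}\times(\Phi(v)\cap Q)\subset\widehat\Gamma\big\}
\end{equation*}
cover $\Gamma$ as $Q$ runs through the rational boxes. By Lusin's theorem, $\Gamma^Q$ is covered, up to a set that is null for all $\mu_{t_i}$, by countably many compact subsets $\Gamma'$ on which $\Phi(v)\cap Q$ is continuous. Each $\Gamma'$ is contained in the compact set
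\begin{equation*}
\Gamma'':=\bigcup_{(y,v)\in\Gamma'}\{y\}\times\big(\Phi(v)\cap Q\big)\subset\widehat\Gamma.
\end{equation*}
Let $Q_1,Q_2$ be compact boxes such that $E:=\Gamma''\cap(Q_1\times Q_2)\ne\emp$, and define
\begin{equation*}
\widetilde L(v):=L(v)+{\rm dist}(v;Q\cap Q_2)^2.
\end{equation*}
Since $\widetilde L\ge L$ with equality on $Q\cap Q_2$, the set $E$ is calibrated by $\widetilde L$ up to time $T$. If $\widetilde L$ is affine on a segment whose relative interior meets $Q\cap Q_2$, then the segment lies in $Q\cap Q_2$ and $L$ is affine on it. Thus $E$ is saturated for $\widetilde L$. After rescaling time, Proposition~\ref{satur} applies and gives $\mu(E)\ge0$.

Passing from compact boxes to half-open ones and using the monotone class theorem, we see that $\mu\ge0$ on all Borel subsets of $\Gamma''$. Consequently $\mu(\Gamma)\ge0$. $\h$\medskip

The following consequence applies to the support of any optimal transport plan between compactly supported measures for the cost in question.

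\begin{Corollary}\label{transport} Let $L\colon\R^d\to\R$ be strictly convex, and let $\Xi\subset\R^d\times\R^d$ be compact and cyclically monotone for the cost $L(x-y)$. Then $t\mapsto|\{(1-t)y+tx\;|\;(y,x)\in\Xi\}|$ agrees on $(0,1)$ with a polynomial from $\PP_d(1)$.
\end{Corollary}
{\bf Proof.} By the Rockafellar--R\"uschendorf theorem (see \cite[Chapter~5]{Vil}), cyclical monotonicity provides $\ph$ for which $\Gamma:=\{(y,x-y)\;|\;(y,x)\in\Xi\}$ satisfies the nonstrict version of \eqref{calib} with $T=1$. By strict convexity, the inequality becomes strict for every $T<1$. Apply Theorem~\ref{poly} on $(0,T]$ and let $T\uparrow1$. $\h$

\section{Steiner Formula for Minimal Time Functions}\label{sec:st}

Let $F\subset\R^n$ be compact and convex with $0\in\inte(F)$, let $\rho_F$ be its Minkowski gauge, and let $\Omega\subset\R^n$ be nonempty and closed. The {\em minimal time function} and the {\em generalized projection} are
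\begin{equation*}
\T^F_\Omega(x):=\min_{w\in\Omega}\rho_F(w-x),\qquad\Pi_F(x;\Omega):=\big\{w\in\Omega\;\big|\;\rho_F(w-x)=\T^F_\Omega(x)\big\}.
\end{equation*}
Let $\Unp$ be the set of points $x\notin\Omega$ for which $\Pi_F(x;\Omega)$ is a singleton $\{p(x)\}$. Since $\Pi_F(\cdot;\Omega)$ is upper semicontinuous with compact values, $\Unp$ is a Borel set and $p$ is continuous on it. By the triangle inequality, the points
\begin{equation*}
p_t(x):=p(x)+t\big(x-p(x)\big),\quad0<t\le1,
\end{equation*}
belong to $\Unp$ and have the same projection $p(x)$. In particular, $p_t$ is injective.

\begin{Proposition}\label{contr} For every bounded Borel set $E\subset\Unp$, the function $t\mapsto|p_t(E)|$ agrees on $(0,1]$ with a polynomial from $\PP_n(1)$.
\end{Proposition}
{\bf Proof.} If $E$ is compact, then $\Gamma:=\{(p(x),x-p(x))\;|\;x\in E\}$ is compact and $\Gamma_t=p_t(E)$. The uniqueness of the projection gives \eqref{calib} with $T=1$, $\ph=0$, and $L(v)=\rho_F(-v)$. So Theorem~\ref{poly} applies. The general case follows from the inner regularity of the measures $E\mapsto|p_t(E)|$. $\h$\medskip

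Define the {\em reach function} and the {\em normal bundle} of $\Omega$ by
\begin{gather*}
r(w,f):=\sup\Big(\{0\}\cup\big\{t>0\;\big|\;\Pi_F(w-tf;\Omega)=\{w\}\big\}\Big),\\
\NN:=\big\{(w,f)\in\bd(\Omega)\times\bd(F)\;\big|\;r(w,f)>0\big\}.
\end{gather*}
The function $r$ is Borel, because it suffices to take rational $t$ in the supremum. Now we can establish the main result of the paper.

\begin{Theorem}\label{steiner} Let $F\subset\R^n$ be compact and convex with $0\in\inte(F)$, and let $\Omega\subset\R^n$ be nonempty and closed. Then there are a $\sigma$-finite Borel measure $\nu$ on $\NN$ and polynomials
\begin{equation*}
P_{w,f}(t)=\sum_{j=0}^{n-1}c_j(w,f)\,t^j\in\PP_{n-1}\big(r(w,f)\big)
\end{equation*}
with Borel coefficients such that, for every Borel function $\psi\ge0$,
\begin{equation}\label{main}
\int_{\Unp}\psi(x)\,dx=\int_\NN\int_0^{r(w,f)}\psi(w-tf)\,P_{w,f}(t)\,dt\,d\nu(w,f).
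\end{equation}
If $F$ is strictly convex, then $\Unp$ can be replaced in \eqref{main} by $\R^n\setminus\Omega$.
\end{Theorem}
{\bf Proof.} {\bf Step~1:} {\em Endpoints of rays.} The mapping $(w,f,t)\mapsto w-tf$ is a Borel injection of $\{(w,f,t)\;|\;(w,f)\in\NN,\;0<t<r(w,f)\}$ into $\Unp$. The remaining points of $\Unp$ have the form $w-r(w,f)f$. If $E$ is a compact set of such points, then the sets $p_t(E)$, $0<t\le1$, are pairwise disjoint, and $|p_t(E)|\ge t^n|E|$ by Proposition~\ref{contr}. Uncountably many disjoint sets cannot all have positive measure, so $|E|=0$. Thus the remaining points form a null set.

{\bf Step~2:} {\em Local parallel volumes.} For a bounded Borel set $\beta\subset\NN\cap\{r>b\}$ with $b>0$, put
\begin{equation*}
E_t(\beta):=\big\{w-sf\;\big|\;(w,f)\in\beta,\;0<s\le t\big\},\qquad v_\beta(t):=|E_t(\beta)|,\quad0<t\le b.
\end{equation*}
Since $E_{tb}(\beta)=p_t(E_b(\beta))$, the function $v_\beta$ is a polynomial of degree at most $n$, and $v_\beta(0+)=0$. Proposition~\ref{contr}, applied to $E_b(\beta)\setminus E_{b-\varepsilon}(\beta)$, shows that $t\mapsto v_\beta(tb)-v_\beta(t(b-\varepsilon))$ belongs to $\PP_n(1)$. Dividing by $\varepsilon$ and letting $\varepsilon\dn0$, we get $tv_\beta'(tb)\in\PP_n(1)$. Hence
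\begin{equation}\label{coef}
v_\beta'(t)=\sum_{j=0}^{n-1}\Theta_j(\beta)\,t^j\in\PP_{n-1}(b).
\end{equation}

{\bf Step~3:} {\em Construction of $\nu$.} Partition $\NN$ into countably many bounded Borel sets $\NN_i$ with $\inf_{\NN_i}r>0$. By interpolation, each $\Theta_j$ is on $\NN_i$ a linear combination of finitely many of the finite measures $\beta\mapsto v_\beta(t)$. Put $\nu:=\sum_j|\Theta_j|$ and $c_j:=d\Theta_j/d\nu$ on each $\NN_i$. By \eqref{coef}, the pullback of Lebesgue measure agrees with $P_{w,f}(t)\,dt\,d\nu$ on $(\NN_i\cap\{r>b\})\times(0,b]$. Taking the union over $i$ and rational $b$, and using Step~1, gives \eqref{main}.

It also follows from \eqref{coef} that, for $\nu$-almost every $(w,f)$, we have $P_{w,f}\in\PP_{n-1}(b)$ for all rational $b\in(0,r(w,f))$. Let $b\uparrow r(w,f)$, and set $P_{w,f}:=0$ on the exceptional null set.

{\bf Step~4:} {\em Strictly convex dynamics.} The function $\T^F_\Omega$ is Lipschitz, and so it is differentiable at almost every $x\notin\Omega$. At such a point, $x^*:=-\nabla\T^F_\Omega(x)$ satisfies $x^*\cdot f\le1$ for all $f\in F$, with equality for $f=(w-x)/\T^F_\Omega(x)$ whenever $w\in\Pi_F(x;\Omega)$. If $F$ is strictly convex, this determines $w$, and hence $x\in\Unp$. $\h$\medskip

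The coefficients $\Theta_j$ in \eqref{coef} depend only on $\Omega$ and $F$. For the Euclidean ball they are, up to normalization, the support measures of \cite{HLW}. The condition $P_{w,f}\in\PP_{n-1}(r)$ takes the place of the classical lower bound $-1/r$ on the principal curvatures. We end this section by showing that Theorem~\ref{steiner} covers projections that have no derivative.

\begin{Example}\label{exa}{\rm Let $\Omega:=\{0\}\times\R\subset\R^2\times\R$, and let $\phi$ be any continuous function on the unit circle. Let $F$ be the convex hull of the curve $\{(y,\phi(y))\;|\;\|y\|=1\}$ and the closed ball of radius $1/2$ about the origin. Then $F$ lies in the cylinder $\{\|y\|\le1\}$ and meets its boundary exactly along this curve. Therefore every point $(y,a)$ with $y\ne0$ has the unique projection
\begin{equation*}
p(y,a)=\big(0,\;a+\|y\|\,\phi(-y/\|y\|)\big).
\end{equation*}
If $\phi$ is nowhere differentiable, then so is $p$, although the target is a straight line.}
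\end{Example}

\section{Steiner Formula for Signed Minimal Time Functions}\label{sec:signed}

Now let $\Omega$ be closed and {\em proper}, i.e., nonempty with nonempty complement $\Omega^c$. Consider the {\em signed minimal time function}
\begin{equation*}
\Delta:=\T^F_\Omega-\T^{-F}_{\overline{\Omega^c}}.
\end{equation*}
For symmetric $F$ this is the function introduced in \cite{CMNW}. In general, we reverse the dynamics inside the target so that an optimal trajectory can cross the boundary without changing speed. We have
\begin{equation}\label{lip}
\Delta(x)-\Delta(y)\le\rho_F(y-x)\;\mbox{ for all }\;x,y\in\R^n.
\end{equation}
This is the triangle inequality if $x$ and $y$ lie on the same side of $\bd(\Omega)$. Otherwise it follows by splitting $[x,y]$ at a boundary point.

For $(w,f)\in\bd(\Omega)\times\bd(F)$, inequality \eqref{lip} shows that $\{t\in\R\;|\;\Delta(w-tf)=t\}$ is a closed interval containing $0$. Denote its endpoints by $-r^-(w,f)$ and $r^+(w,f)$. The next theorem says that the polynomial of Theorem~\ref{steiner} continues through the boundary.

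\begin{Theorem}\label{signed} Let $F\subset\R^n$ be compact and strictly convex with $0\in\inte(F)$, and let $\Omega\subset\R^n$ be proper and closed. Then there are a $\sigma$-finite Borel measure $\nu$ on $\bd(\Omega)\times\bd(F)$ and polynomials $P_{w,f}$ of degree at most $n-1$, with Borel coefficients and nonnegative for $-r^-(w,f)<t<r^+(w,f)$, such that
\begin{equation*}
\int_{\R^n\setminus\bd(\Omega)}\psi(x)\,dx=\int\int_{-r^-(w,f)}^{r^+(w,f)}\psi(w-tf)\,P_{w,f}(t)\,dt\,d\nu(w,f)
\end{equation*}
for every Borel function $\psi\ge0$.
\end{Theorem}
{\bf Proof.} By strict convexity, equality in the triangle inequality for $\rho_F$ occurs only for vectors pointing in the same direction. Hence, for any closed target, the interior points of a segment joining an outside point to one of its projections have a unique projection. It follows that $r^+$ is the reach function of $\Omega$ with the dynamics $F$, and that $r^-(w,f)$ is the value at $(w,-f)$ of the reach function of $\overline{\Omega^c}$ with the dynamics $-F$.

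Apply Theorem~\ref{steiner} to these two targets. Replacing the two measures by their sum $\nu$, we obtain polynomials $P^+_{w,f}$ and $P^-_{w,f}$ that give the densities at the points $w-tf\in\Omega^c$ and $w+tf\in\inte(\Omega)$, respectively. It remains to check that $P^-_{w,f}(t)=P^+_{w,f}(-t)$ for $\nu$-almost every $(w,f)$ at which both $r^+$ and $r^-$ are positive.

Let $b>0$, and let $\beta$ be a nonempty bounded Borel subset of $\{r^+>b,\;r^->b\}$ on which the coefficients of $P^\pm$ are $\nu$-integrable. Put $\Omega':=\{\Delta\le-b\}$. For $(w,f)\in\beta$ we have $w+bf\in\Omega'$. By \eqref{lip}, this point is a projection onto $\Omega'$ of $w-tf$ whenever $-b<t<r^+(w,f)$, and it is the only one by the observation above. Step~2 in the proof of Theorem~\ref{steiner}, applied to $\Omega'$, shows that
\begin{equation*}
t\mapsto\big|\big\{w-sf\;\big|\;(w,f)\in\beta,\;-b<s\le t\big\}\big|
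\end{equation*}
is a polynomial on $(-b,b)$. Its derivative equals $\int_\beta P^+_{w,f}(t)\,d\nu$ for $t>0$ and $\int_\beta P^-_{w,f}(-t)\,d\nu$ for $t<0$. These two polynomials therefore coincide. Since $b$ and $\beta$ are arbitrary, the proof is complete. $\h$

\section{Concluding Remarks}\label{sec:concl}

We have shown that, for strictly convex dynamics in $\R^n$, the Steiner formula for closed targets and its two-sided version require no smoothness of the dynamics. For general convex dynamics, our formula describes the set of points with a unique projection and says nothing about the other points. In the smooth case, $P_{w,f}$ has only real roots, and they encode the principal curvatures of the target. Our argument does not show that the roots are real in general. A positive answer for strictly convex dynamics would define principal curvatures of closed sets along almost every ray, even where the projection is not differentiable.

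\end{document}
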